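# Solving Kalker's tangential contact problem: cycling of the TANG algorithm and a convergent spectral residual alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalker's CONTACT algorithm finds the adhesion and slip areas between two elastic bodies by the active set iteration TANG. We prove that TANG need not terminate. The failure occurs for bodies of the same material in line contact, with a Hertzian traction bound and an affine rigid slip. For almost every tangential load below the sliding limit, TANG cycles on every sufficiently fine one-row mesh, provided that the gradient of the rigid slip is large and the contact strip is long enough in relation to it. We then give two remedies, valid for bodies of the same material on any uniform rectangular mesh. If each inner system is replaced by the slip equations and their admissible root is selected, TANG terminates and its error decays at a conjugate gradient type rate. That root, or the full solution, is computed by a spectral residual method with truncated steps and a linesearch on the energy.

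## 1. Introduction

The subject of this paper is the discrete tangential contact problem

$$
s=c+Ap,\qquad \|p_i\|\le g_i,\qquad p_i=-g_i\frac{s_i}{\|s_i\|}\ \text{ if } s_i\neq0,\qquad i=1,\dots,n. \tag{1.1}
$$

Here $p_i,s_i\in\mathbb R^2$ are the traction and the slip on the $i$th element of the contact area, $g_i>0$ is the traction bound, $c$ is the rigid slip, and $A$ is the influence matrix of the elastic half-space. Kalker's CONTACT algorithm [9], a reference method in wheel-rail simulation, solves (1.1) by the TANG algorithm. TANG guesses which elements slip, solves a system of equations, and corrects the guess.

These systems are the main cost of CONTACT. Meli, Morini, Porcelli and Sgattoni [12] wrote their nonlinear part as the *slip equations*

$$
F_i(p):=s_i+\frac{\|s_i\|}{g_i}\,p_i=0. \tag{1.2}
$$

They observed that spectral residual methods [1, 11] solve them much faster than a finite difference Newton method. Two questions lie behind such experiments. Does the sequence of systems generated by TANG come to an end? Can a residual method be guaranteed to find the physical root?

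To our knowledge, neither a termination proof nor a counterexample is known for TANG. Related block pivoting methods can cycle on specially designed matrices [2, 5], but this does not settle the question for an elastic half-space. Other solvers for frictional contact have been developed, see e.g. [8, 16, 18].

Our main result, Theorem 4.2, answers the first question in the negative. The data are those of a classical fretting problem [14]: a line contact under a tangential shift and a mismatch of longitudinal strain. We assume that the mismatch is large and that the strip, meshed by one row of elements, is long enough in relation to it. Then TANG cycles for almost every load below the sliding limit, and refining the mesh does not help. The proof shows that the point where the traction changes sign follows an explicit map of the interval, which resembles a bisection that forgets its bracket.

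The second question has a positive answer once the method is safeguarded. System (1.2) can have $2^n$ roots, only one of which solves (1.1). We prove that TANG becomes finite if it uses the slip equations and selects their admissible root (Theorem 5.2). We also prove convergence rates for a spectral residual method, with truncated steps and an energy linesearch, that computes this root (Theorem 5.3).

Section 2 recalls the model and the algorithm. Section 3 establishes a maximum principle for the influence coefficients and locates the elements that TANG moves to the slip area. Section 4 proves the cycling theorem, Section 5 presents the remedies, and Section 6 draws conclusions.

### 1.1. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|p\|_A^2=p^TAp$. The extreme eigenvalues of $A$ are $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. The symbol $*$ denotes convolution on $\mathbb Z$. The letter $C$ denotes a positive constant that may change from line to line.

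## 2. Preliminaries

The two bodies have the same shear modulus $G$ and Poisson ratio $\nu\in(-1,\frac12]$. The normal problem then decouples, so the bounds $g_i$ are given. The elements are cells of a uniform rectangular mesh, with centres $\mathbf x_i$. As in [9, 12],

$$
A_{ij}=\frac1{\pi G}\int_{\text{element }j}\mathcal A(\mathbf x_i-\mathbf y)\,d\mathbf y,\qquad 
\mathcal A(\mathbf x)=\frac{1-\nu}{\|\mathbf x\|}I+\nu\frac{\mathbf x\mathbf x^T}{\|\mathbf x\|^3}. \tag{2.1}
$$

The time step and the previous deformation are absorbed in $s$ and $c$.

**Lemma 2.1.** *The matrix $A$ is symmetric and positive definite.*

Since (2.1) is a collocation matrix, this requires a proof, which we give in Appendix A. It follows that (1.1) has a unique solution $p^*$, namely the minimizer of

$$
f(p)=\tfrac12p^TAp+c^Tp\quad\text{on}\quad\mathcal D=\{p:\|p_i\|\le g_i,\ i=1,\dots,n\}.
$$

Note that $\nabla f(p)=s$. Kalker's algorithm [9] maintains an adhesion set $H$ and a slip set $S$.

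> **Algorithm 2.1: TANG**
>
> Set $H=\{1,\dots,n\}$ and $S=\emptyset$.
>
> 1. Find $p$ such that $s_i=0$ for $i\in H$, while $\|p_i\|=g_i$ and $s_i$ is parallel to $p_i$ for $i\in S$.
> 2. Move to $S$ all $i\in H$ with $\|p_i\|>g_i$. If any element moved, go to Step 1.
> 3. Move to $H$ all $i\in S$ with $s_i^Tp_i>0$. If any element moved, go to Step 1. Otherwise stop.

In line contact all tractions and slips are parallel to the first axis, and we treat them as scalars. Step 1 is then the linear system

$$
s_i=0\quad(i\in H),\qquad p_i=\pm g_i\quad(i\in S), \tag{2.2}
$$

where each sign is the one that $p_i$ had when $i$ last entered $S$.

This is also the root found by Newton's method started from the previous tractions, whenever its iterates are defined. Indeed, they remain parallel to the first axis by reflection symmetry, and Newton's iteration for $p_i^2=g_i^2$ preserves the sign of $p_i$.

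## 3. Analysis of the influence coefficients in line contact

In Sections 3 and 4 the contact area is the strip $[0,1]\times[-R,R]$, with $R\ge1$. Its elements are $[(i-1)h,ih]\times[-R,R]$, where $h=1/n$. We put $x_i=(i-\frac12)h$ for all $i\in\mathbb Z$ and extend tractions by zero. A function of $x$ is identified with its values at the points $x_i$.

The off-diagonal entries of each block $A_{ij}$ vanish by symmetry. Choose units with $2(1-\nu)=\pi G$. Integrating the first diagonal entry of the kernel over $[-R,R]$ gives

$$
\operatorname{arsinh}\frac R{|x|}+\frac{\nu}{1-\nu}\frac{R}{\sqrt{R^2+x^2}}=a-\ln|x|+e(x/R),\qquad a=\ln(2R)+\frac\nu{1-\nu},
$$

where $e$ is smooth and even, and $e(0)=0$. Define

$$
Q(p)=h\sum_jp_j,\qquad |p|_1=h\sum_j|p_j|,\qquad (Lp)_i=-\sum_jp_j\int_{(j-1)h}^{jh}\ln|x_i-y|\,dy .
$$

Thus $Q(p)$ is the tangential force per unit length, and

$$
(Ap)_i=aQ(p)+(Lp)_i+(Ep)(x_i),\qquad \|Ep\|_{C^2[0,1]}\le CR^{-2}|p|_1, \tag{3.1}
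$$

where $E$ is the integral operator with kernel $e((x-y)/R)$. If $p$ is finitely supported and $Q(p)=0$, then $Lp$ is bounded on $\mathbb Z$.

We first show that the inverse of $L$ has nonpositive off-diagonal entries.

**Lemma 3.1.** *There are numbers $\gamma_k=\gamma_{-k}\ge0$, $k\ne0$, independent of $h$, such that $k^2\gamma_k\to\pi^{-2}$ and the operator*

$$
(\Lambda z)_i=h^{-1}\sum_{j\ne i}\gamma_{i-j}(z_i-z_j)
$$

*satisfies $\Lambda Lp=L\Lambda p=p$ for every finitely supported $p$.*

**Proof.** Let $t_k=-\int_{k-1/2}^{k+1/2}\ln|y|\,dy$, so that $Lp=h\,t*p-Q(p)\ln h$. For $k\ge1$ put $d_k=t_{k+1}-2t_k+t_{k-1}$. If $k\ge2$, then

$$
d_k=\int_{-3/2}^{3/2}\frac{B(y)}{(k+y)^2}\,dy,
$$

where $B$ is the centred quadratic B-spline, an even probability density. Hence $d_k>0$ and $d_k=k^{-2}+O(k^{-4})$. Also, $d_k^2\le d_{k-1}d_{k+1}$ for $k\ge3$, because mixtures of log-convex sequences are log-convex. Direct computation gives

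$$
\begin{aligned}
d_1&=\tfrac12(9\ln3-5\ln5)=0.920\ldots,\\
d_2&=\tfrac12(15\ln5-7\ln7-9\ln3)=0.316\ldots,\\
d_3&=\tfrac12(21\ln7-15\ln15)=0.121\ldots.
\end{aligned}
$$

Thus $d_2^2<d_1d_3$, and the whole sequence $(d_k)_{k\ge1}$ is positive and log-convex.

For $\omega\in[0,2\pi]$ define

$$
D(\omega)=2\sum_{k\ge1}d_k(1-\cos k\omega),\qquad \widehat\lambda(\omega)=\frac{|1-e^{\mathrm i\omega}|^2}{D(\omega)},
$$

and let $\lambda_k$ be the Fourier coefficients of $\widehat\lambda$. The function $D$ is the sum of $\pi\omega-\omega^2/2$ and an even periodic $C^2$ function vanishing at $0$. It is positive in $(0,2\pi)$. Therefore $\widehat\lambda$ vanishes at both endpoints, has a bounded second derivative in between, and satisfies $\widehat\lambda'(0)=-\widehat\lambda'(2\pi)=1/\pi$. Two integrations by parts give $k^2\lambda_k\to-\pi^{-2}$. In particular $\sum_k\lambda_k=\widehat\lambda(0)=0$. We set $\gamma_k=-\lambda_k$, so that $\Lambda z=h^{-1}\lambda*z$.

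To determine the signs, consider the symmetric random walk whose steps $\pm k$ have probability proportional to $d_k$. Let $\chi_k$ be the probability that its first positive position is $k$. The Wiener–Hopf factorization [6, Chapters XII and XVIII] states that $D(\omega)$ is a positive multiple of $|1-\sum_{k\ge1}\chi_ke^{\mathrm ik\omega}|^2$. Conditioning on the position just before the first positive one gives $\chi_k=\sum_{j\ge0}v_jd_{k+j}$, with $v_j\ge0$ independent of $k$. So $(\chi_k)$ is positive and log-convex.

Define the renewal sequence by $u_0=1$ and $u_k=\sum_{j=1}^k\chi_ju_{k-j}$. A theorem of de Bruijn and Erdős [3] states that $(u_k)$ is log-convex whenever $(\chi_k)$ is positive and log-convex. Since $u_k\le1$, the sequence $(u_k)$ is then nonincreasing and convex. The numbers $b_k=u_{k-1}-u_k$ are therefore nonnegative and nonincreasing, with sum at most one.

The renewal equation gives $(1-\sum b_k\zeta^k)(1-\sum\chi_k\zeta^k)=1-\zeta$ for $|\zeta|\le1$. Hence $\widehat\lambda$ is a positive multiple of $|1-\sum b_ke^{\mathrm ik\omega}|^2$. For $k\ge1$, it follows that $\gamma_k$ is a positive multiple of

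$$
b_k-\sum_{j\ge1}b_jb_{j+k}\ge0 .
$$

Finally, $D$ is the symbol of the sequence $2t_k-t_{k+1}-t_{k-1}$. So $\lambda*t$ and the unit impulse at $0$ have the same second differences. Both are even, so they differ by a constant. Since $|t_{k-j}-t_k|\le C\ln(2+|j|)$, dominated convergence gives

$$
(\lambda*t)_k=\sum_j\lambda_j(t_{k-j}-t_k)\to0\qquad(k\to\infty).
$$

The constant is therefore zero, and both identities follow. $\square$

From now on, functions $w\in C^2[0,1]$ are extended to $\mathbb R$ with support in $[-1,2]$, by a fixed bounded extension operator. We put $\mu_i=(1+x_i^2)^{-1}$.

**Lemma 3.2.** *Let $\emptyset\neq H\subset\{1,\dots,n\}$. The following properties hold with absolute constants.*

*P1) Let $z$ be bounded, with $z\ge0$ on $H$ and $\Lambda z\ge0$ on $\mathbb Z\setminus H$. Then $z\ge0$ on $\mathbb Z$, and $(\Lambda z)_i\le0$ wherever $z_i=0$.*

*P2) $|(\Lambda w)_i|\le C\|w\|_{C^2[0,1]}\,\mu_i$ for all $i\in\mathbb Z$.*

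*P3) Let $q$ be finitely supported, with $Q(q)=0$ and $Lq-w$ constant on $H$. Then*

$$
h\sum_{i\in H}|q_i|\le h\sum_{i\notin H}|q_i|+C\|w\|_{C^2[0,1]} .
$$

**Proof.** The random walk with step probabilities proportional to $\gamma_k$ is irreducible. It is recurrent by the Chung–Fuchs criterion [15, §8], because $\int d\omega/\widehat\lambda=\infty$. Thus it reaches $H$ almost surely. Up to that time the values of $z$ along the walk form a bounded supermartingale, so $z\ge0$. The last assertion of P1 follows from $\gamma_k\ge0$.

For P2 use $\gamma_k\le Ck^{-2}$. If $|x_i|\le3$, pair the terms $j=i\pm k$ and note that $h^{-1}\sum_k k^{-2}\min\{k^2h^2,1\}\le C$. If $|x_i|>3$, there are at most $3/h$ nonzero terms, each of size at most $Ch\|w\|_\infty/x_i^2$.

For P3 put $r=q-\Lambda w$. Then $r_i=O(i^{-2})$, $\sum_ir_i=0$, and $Lr$ is constant on $H$. Choose $q'$ supported in $H$ with $Q(q')=0$, and a constant $c'$, such that $y=Lq'+c'$ equals $\operatorname{sign}r_i$ on $H$. This square linear system is solvable, since for zero data P1 gives $y=0$ and then $q'=\Lambda y=0$.

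By P1, $|y|\le1$ on $\mathbb Z$. Moreover $\sum_iy_ir_i=\sum_iq_i'(Lr)_i=0$. Hence $\sum_{i\in H}|r_i|\le\sum_{i\notin H}|r_i|$, and P2 completes the proof. $\square$

We now specify the data.

**Assumption 3.3.** *The bounds satisfy $0<g_i\le1$, and the rigid slip is*

$$
c_i=-aQ_*-\sigma\left(x_i-\tfrac12\right)+\tilde c(x_i),\qquad |Q_*|\le1,\quad\sigma\ge1,\quad\|\tilde c\|_{C^2[0,1]}\le1 .
$$

The affine case is $\tilde c=0$. We call $Q_*$ the load, since it will turn out to be close to $Q(p^*)$. The next lemma says that Step 2 cuts an adhesion interval at its midpoint, whatever the load.

**Lemma 3.4.** *For every $\varepsilon\in(0,\frac12)$ there is $M_0$ with the following property. Let Assumption 3.3 hold and let $n,R,a,\sigma\ge M_0$. Let $p$ solve (2.2). Let $0\le\alpha<\beta\le1$ with $\beta-\alpha\ge2\varepsilon$, and put $m=(\alpha+\beta)/2$.*

*(i) Suppose that $H$ contains every $i$ with $x_i\in(\alpha,m+\varepsilon)$ and no $i$ with $x_i>\beta$. Then $p_i>1$ for all $i\in H$ with $x_i\ge m+\varepsilon$.*

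*(ii) Suppose that $H$ contains every $i$ with $x_i\in(m-\varepsilon,\beta)$ and no $i$ with $x_i<\alpha$. Then $p_i<-1$ for all $i\in H$ with $x_i\le m-\varepsilon$.*

**Proof.** The substitution $x\mapsto1-x$, $p\mapsto-p$ reduces (ii) to (i). In the proof of (i), constants depend only on $\varepsilon$. We first bound the terms that do not come from the gradient $\sigma$, and then compare with a barrier.

*A priori bounds.* Write $Q=Q(p)$. On $H$ we have

$$
Lp=\sigma\left(x-\tfrac12\right)-\tilde c-Ep-a(Q-Q_*). \tag{3.2}
$$

Let $q$ be obtained from $p$ by adding the fictitious traction $-Q$ at all $x_i\in[2,3]$. Then $Q(q)=0$, and on $H$

$$
Lq=\sigma x+w+\text{const},\qquad w=-\tilde c-Ep+Q\int_2^3\ln(y-x)\,dy . \tag{3.3}
$$

By (3.1), $\|w\|_{C^2}\le C(1+|Q|+R^{-2}|p|_1)$. Since $|p_i|\le1$ outside $H$, P3 gives

$$
|p|_1\le C\left(\sigma+|Q|+R^{-2}|p|_1\right).
$$

The set $H$ has at least $\varepsilon/h$ elements, and $h\sum_{i=1}^n|(Lp)_i|\le2|p|_1$ because $\int_{-1}^1|\ln|y||\,dy=2$. Averaging (3.2) over $H$ therefore gives

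$$
a|Q-Q_*|\le C(\sigma+|p|_1).
$$

For large $M_0$ these two inequalities imply $|p|_1\le C\sigma$, and then

$$
1+|Q|+\|w\|_{C^2}\le C\sigma/M_0 . \tag{3.4}
$$

*The barrier.* Put $\alpha'=\alpha+\varepsilon$, $\beta'=\beta+\varepsilon/2$ and $m'=m+3\varepsilon/4$. Consider the density

$$
\psi_0(x)=\frac{x-m'}{\pi\sqrt{(x-\alpha')(\beta'-x)}},\qquad \alpha'<x<\beta',
$$

which has mean zero. The classical formula for its logarithmic potential is

$$
m'-\int\ln|x-y|\,\psi_0(y)\,dy=
\begin{cases}
x, & \alpha'\le x\le\beta',\\
x+\sqrt{(\alpha'-x)(\beta'-x)}, & x<\alpha'.
\end{cases}
$$

Convolve $\psi_0$ with a fixed smooth even probability density supported in $[-\varepsilon/8,\varepsilon/8]$. Call the result $\psi$, and put $U(x)=m'-\int\ln|x-y|\,\psi(y)\,dy$. Then $\psi\ge0$ outside $(\alpha+7\varepsilon/8,\,m+7\varepsilon/8)$, and $U(x)\ge x+\varepsilon/4$ for $x\le\alpha+\varepsilon/2$.

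Let $\varphi$ be a translate of a fixed nonzero smooth bump, supported in $[\alpha+\varepsilon/4,\alpha+\varepsilon/2]$, with $0\le\varphi\le\varepsilon/4$. We obtain

$$
U-\varphi\ge x\ \text{ on }[0,\beta],\qquad U-\varphi=x\ \text{ on }[m+\varepsilon,\beta]. \tag{3.5}
$$

Let $\bar\psi(x)$ be the mean of $\psi$ over $[x-h/2,x+h/2]$. Then $Q(\bar\psi)=0$, and $\bar\psi\ge0$ outside $(\alpha,m+\varepsilon)$ if $h\le\varepsilon/4$. At the grid points of $[0,1]$ we have $L\bar\psi=U-m'+r$, where

$$
r(x)=-\int\ln|y|\,\big(\bar\psi(x-[y])-\psi(x-y)\big)\,dy
$$

and $[y]$ is the multiple of $h$ nearest to $y$. Since $\psi$ is smooth with compact support, $\|r\|_{C^2[0,1]}\le Ch$.

*Comparison.* Extend $r$ and $w$ from $[0,1]$, and consider the bounded sequence

$$
z=\sigma(L\bar\psi-r-\varphi)+w-Lq+\text{const}.
$$

By (3.3), the constant can be chosen so that $z=\sigma(U-\varphi-x)$ on $H$. By (3.5), $z\ge0$ on $H$, with equality where $x_i\ge m+\varepsilon$.

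Let $x_i\notin(\alpha,m+\varepsilon)$. Then $x_i$ is at distance at least $\varepsilon/4$ from the support of $\varphi$. For large $n$, the asymptotics of $\gamma_k$ give

$$
-(\Lambda\varphi)_i\ge\frac h{2\pi^2}\sum_j\frac{\varphi(x_j)}{(x_i-x_j)^2}\ge2c_1\mu_i,
$$

with $c_1=c_1(\varepsilon)>0$. Using P2 and (3.4), we find for large $M_0$ that

$$
(\Lambda z)_i=\sigma\bar\psi(x_i)-\sigma(\Lambda\varphi)_i+\big(\Lambda(w-\sigma r)\big)_i-q_i\ \ge\ c_1\sigma\mu_i-q_i . \tag{3.6}
$$

Inequality (3.6) applies to every $i\in\mathbb Z\setminus H$. For these indices $|q_i|\le10(1+|Q|)\mu_i$, so $(\Lambda z)_i\ge0$ by (3.4). Now let $i\in H$ with $x_i\ge m+\varepsilon$. Property P1 gives $(\Lambda z)_i\le0$, and (3.6) yields $p_i=q_i\ge c_1\sigma/2>1$. $\square$

## 4. On the cycling of the TANG algorithm

Fix a continuous function $g$ on $[0,1]$ with $0<g\le1$ in $(0,1)$. The Hertzian bound is $g(x)=2\sqrt{x(1-x)}$. A sliding state with traction $-g$ to the left of $\theta$ and $+g$ to the right carries the force

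$$
\Phi(\theta)=\int_\theta^1g\,dx-\int_0^\theta g\,dx .
$$

The function $\Phi$ is Lipschitz and strictly decreasing. So every load below the sliding limit, $|Q_*|<\int_0^1g\,dx$, equals $\Phi(\theta)$ for exactly one $\theta\in(0,1)$.

We associate with $\theta$ the sequence

$$
\xi_0=\tfrac12,\qquad
\xi_{k+1}=\begin{cases}\xi_k/2,&\xi_k>\theta,\\ (1+\xi_k)/2,&\xi_k\le\theta,\end{cases} \tag{4.1}
$$

and the number

$$
d(\theta)=\min\Big\{\theta,\ 1-\theta,\ \inf_k|\xi_k-\theta|\Big\}.
$$

All $\xi_k$ lie in $[\theta/2,(1+\theta)/2]$. Piecewise contractions such as (4.1) are well studied [10]. We need only an elementary fact.

**Lemma 4.1.** *We have $d(\theta)>0$ for all loads $Q_*=\Phi(\theta)$ outside a closed set of measure zero.*

**Proof.** Let $K$ consist of the numbers in $[0,1]$ that have a binary expansion without two consecutive ones, or one without two consecutive zeros. This set is compact, has measure zero, and contains $0$, $\frac12$ and $1$.

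Let $\theta<\frac12$. Starting from $\xi_0=0.1000\ldots$, each step of (4.1) inserts one digit at the front. An expansion beginning with a one represents a number larger than $\theta$, so the next digit inserted is a zero. Hence all $\xi_k$ belong to $K$. The case $\theta>\frac12$ is symmetric. Thus $d(\theta)>0$ for $\theta\notin K$, and $\Phi(K)$ is a compact null set. $\square$

**Theorem 4.2.** *Let $Q_*=\Phi(\theta)$ with $d(\theta)>0$. There are positive constants $M$ and $\eta$, depending only on $g$ and $\theta$, with the following property. Consider the line contact problem under Assumption 3.3, with*

$$
n,\ R,\ \sigma\ge M,\qquad a\ge M\sigma,\qquad h\sum_{i=1}^n|g_i-g(x_i)|\le 1/M. \tag{4.2}
$$

*Then Algorithm 2.1, with Step 1 given by (2.2), never stops and is eventually periodic. More precisely, number its visits to Step 3 by $k=0,1,\dots$. At the beginning of visit $k$, all elements are in $S$ and*

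$$
p_i=-g_i\ \text{ if }x_i\le\xi_k-\frac{d(\theta)}{10},\qquad p_i=g_i\ \text{ if }x_i\ge\xi_k+\frac{d(\theta)}{10}. \tag{4.3}
$$

*Moreover, $|Q(p)-Q(p^*)|\ge\eta/2$ at every such visit.*

**Proof.** Put $d=d(\theta)$, $\varepsilon=d/20$ and

$$
\eta=\tfrac12\min\{\Phi(\theta-d/2)-Q_*,\ Q_*-\Phi(\theta+d/2)\}.
$$

We choose $M\ge\max\{M_0(\varepsilon),2/\eta\}$ so large that two further properties hold. First, the discrete force

$$
\Phi_n(x)=h\sum_{x_i>x}g_i-h\sum_{x_i\le x}g_i
$$

differs from $\Phi(x)$ by at most $\eta$ on $[0,1]$. Second,

$$
|s_i-a(Q(p)-Q_*)|\le\sigma\qquad\text{for all } i \text{ and all }p\in\mathcal D. \tag{4.4}
$$

The latter is possible because, by (3.1), the left-hand side is at most $\sigma/2+C$.

Each return from Step 2 to Step 1 shrinks $H$, so Step 3 is always reached, and at that moment $p\in\mathcal D$. Suppose that (4.3) holds at visit $k$. If $\xi_k>\theta$, then $\xi_k-2\varepsilon\ge\theta+d/2$, and so

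$$
Q(p)\le\Phi_n(\xi_k-2\varepsilon)\le Q_*-\eta .
$$

Since $a\eta\ge2\sigma$, (4.4) gives $s_i<0$ for every $i$. Hence $H$ is empty, and Step 3 moves to $H$ exactly the elements with negative traction. If $\xi_k<\theta$, the same argument gives $Q(p)\ge Q_*+\eta$ and $s_i>0$ for every $i$. Again $H$ is empty, and Step 3 moves exactly the elements with positive traction. In both cases some element moves, because $10\varepsilon\le\xi_k\le1-10\varepsilon$. So the algorithm does not stop.

We now prove (4.3) by induction. The first system has $H=\{1,\dots,n\}$. By Lemma 3.4 with $\alpha=0$ and $\beta=1$, Step 2 assigns $+g_i$ to all elements with $x_i\ge\frac12+\varepsilon$, and $-g_i$ to all elements with $x_i\le\frac12-\varepsilon$. These assignments remain in force until Step 3. This proves (4.3) for $k=0$.

Assume (4.3) for some $k$ with $\xi_k>\theta$; the other case is symmetric. After Step 3, the set $H$ contains all elements with $x_i\le\xi_k-2\varepsilon$ and none with $x_i\ge\xi_k+2\varepsilon$. Every element left in $S$ carries $+g_i$. We apply Lemma 3.4 twice to the next system.

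- Take $\alpha=0$ and $\beta=\xi_k+2\varepsilon$. Then $m+\varepsilon=\xi_k/2+2\varepsilon\le\xi_k-2\varepsilon$, so item (i) applies. It gives $p_i>g_i$ for all $i\in H$ with $x_i\ge\xi_k/2+2\varepsilon$.
- Take $\alpha=0$ and $\beta=\xi_k-2\varepsilon$. Item (ii) gives $p_i<-g_i$ for all elements with $x_i\le\xi_k/2-2\varepsilon$.

Step 2 moves all these elements to $S$, and they keep their signs until the next visit to Step 3. This is (4.3) for $\xi_{k+1}=\xi_k/2$.

The algorithm is deterministic and has finitely many states, so it is eventually periodic.

It remains to estimate $Q(p^*)$. By uniqueness and symmetry, $p^*$ is parallel to the first axis. If $Q(p^*)<Q_*-\sigma/a$, then (4.4) makes every slip negative. This forces $p_i^*=g_i$ for all $i$, so $Q(p^*)=\Phi_n(0)>Q_*$, a contradiction. The opposite case is excluded in the same way. Thus $|Q(p^*)-Q_*|\le\sigma/a\le\eta/2$, and the last assertion follows. $\square$

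For example, let $\frac13<\theta<\frac12$. The sequence (4.1) is $\frac12,\frac14,\frac58,\frac5{16},\dots$ and approaches the cycle $\{\frac23,\frac13\}$. TANG keeps placing the reversal of the traction on alternate sides of the position required by the load.

**Remark 4.3.** Once $\sigma$ and $R$ are fixed, Theorem 4.2 applies to all sufficiently large $n$. Since $a=\ln(2R)+\nu/(1-\nu)$, condition (4.2) asks for a strip whose length is exponential in $\sigma$.

The proofs do not use the relation between $a$ and $R$. A spring in series with the contact, such as a compliant loading device, simply adds its compliance to $a$. With a sufficiently soft spring the theorem therefore holds for every $R\ge M$.

## 5. A spectral residual energy descent method

We return to problem (1.1) with vector tractions. In this section $A$ is any symmetric positive definite matrix, so Lemma 2.1 covers all uniform rectangular meshes.

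### 5.1. TANG with the slip equations

The cycle above relies on inner solutions whose slip points the wrong way. The slip equations (1.2) exclude such solutions, but they have other unwanted roots. For $S\subset\{1,\dots,n\}$, let $p^S$ be the minimizer of $f$ subject to $\|p_i\|\le g_i$ for $i\in S$ only.

**Lemma 5.1.** *The roots of $F$ are the points $p^S$, and $p^*$ is the only root in $\mathcal D$. More generally, $p^S$ is the unique solution of*

$$
s_i=0\quad(i\notin S),\qquad F_i(p)=0\ \text{ and }\ \|p_i\|\le g_i\quad(i\in S). \tag{5.1}
$$

*For almost every $c$, the map $F$ has $2^n$ distinct roots if the bounds $g_i$ are small enough.*

**Proof.** We have $F_i(p)=0$ if and only if $s_i=0$ or $p_i=-g_is_i/\|s_i\|$. Hence (5.1) is the optimality system of $p^S$. Any root of $F$ satisfies (5.1) with $S=\{i:s_i\ne0\}$.

As $g\to0$, the point $p^S$ tends to the vector that vanishes on $S$ and equals $-A_{HH}^{-1}c_H$ on the complement $H$. For $c$ outside finitely many proper subspaces, this vector has support exactly $H$. The $2^n$ limits are then distinct. $\square$

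Thus a small value of $\|F\|$ alone does not certify a solution of (1.1). We call the solution of (5.1) the *admissible root*. The next proof adapts the orthogonality argument used for conjugate gradient methods in [13].

**Theorem 5.2.** *Replace Step 1 of Algorithm 2.1 by (5.1). Then the algorithm stops at $p^*$ after at most $n+1$ systems. Its iterates $p^0,p^1,\dots$ satisfy*

$$
\|p^k-p^*\|_A^2\le4\sqrt\kappa\Big(1-\frac1{2\sqrt\kappa}\Big)^k\big(f(p^*)-f(p^0)\big).
$$

**Proof.** Every root of $F$ has $s_i^Tp_i\le0$, so Step 3 never moves an element. The sets $S_k$ increase strictly until $p^k\in\mathcal D$, and then $p^k=p^*$. Extend the sequence by $p^*$ after termination.

Put $\Delta_k=f(p^*)-f(p^k)$ and $v_i^k=\max\{\|p_i^k\|-g_i,0\}$. The vector $v^k$ is supported on $V_k=S_{k+1}\setminus S_k$. Both $p^*$ and $p^{k+1}$ satisfy the bounds on $S_{k+1}$, so the optimality of $p^k$ gives

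$$
\Delta_k\ge\tfrac12\|p^k-p^*\|_A^2,\qquad 
\Delta_k-\Delta_{k+1}\ge\tfrac12\|p^{k+1}-p^k\|_A^2\ge\tfrac12\lambda_{\min}\|v^k\|^2 .
$$

By convexity and (1.1),

$$
\Delta_k\le(s^*)^T(p^*-p^k)\le\sum_i\|s_i^*\|\big(\|p_i^k\|-g_i\big)\le\|s^*_{V_k}\|\,\|v^k\|.
$$

The sets $V_k$, $k\ge j$, are disjoint, and $s^j$ vanishes on them. Hence

$$
\sum_{k\ge j}\|s^*_{V_k}\|^2\le\|s^*-s^j\|^2\le2\lambda_{\max}\Delta_j,\qquad 
\sum_{k\ge j}\|v^k\|^2\le\frac{2\Delta_j}{\lambda_{\min}} .
$$

The Cauchy–Schwarz inequality now gives $T_j:=\sum_{k\ge j}\Delta_k\le2\sqrt\kappa\,\Delta_j$. Therefore $T_{j+1}=T_j-\Delta_j\le(1-1/(2\sqrt\kappa))T_j$. The estimate follows from $\Delta_k\le T_k$. $\square$

### 5.2. Computing the admissible root

Eliminating $p_H$ from (5.1) gives a problem of the form (1.1). Its matrix is a Schur complement of $A$, with eigenvalues in $[\lambda_{\min},\lambda_{\max}]$. It is therefore enough to treat (1.1), and the method below can also be used without any outer iteration.

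For $p\in\mathcal D$ and $\beta>0$ define the truncated residual step

$$
p_i(\beta)=p_i-\min\Big\{\beta,\frac{g_i}{\|s_i\|}\Big\}F_i(p), \tag{5.2}
$$

with $p_i(\beta)=p_i$ if $s_i=0$. This is the ordinary step $p-\beta F(p)$ whenever $\beta\|s_i\|\le g_i$ for all $i$.

> **Algorithm 5.1: Spectral residual energy descent**
>
> Given $p^0\in\mathcal D$, $0<\beta_{\min}<\beta_{\max}$, $\rho,\delta,\tau\in(0,1)$ and $\eta_0\ge0$, put $\eta_k=\eta_0\tau^k$. For $k=0,1,\dots$:
>
> 1. Choose $\beta_k\in[\beta_{\min},\beta_{\max}]$.
> 2. Take the first $\beta$ among $\beta_k,\delta\beta_k,\delta^2\beta_k,\dots$ such that
> $$f(p^k(\beta))\le f(p^k)+\rho\,(s^k)^T(p^k(\beta)-p^k)+\eta_k .$$
> 3. Set $p^{k+1}=p^k(\beta)$.

The absolute value of any steplength in [12] may be used in Step 1. Since $f(p)=\frac12p^T(s+c)$, the energy requires no extra product with $A$.

Equations of the form (1.2) also occur in total variation minimization. The descent estimate below is essentially Chambolle's [4], and Yu, Qi and Dai [17] combined his iteration with Barzilai–Borwein steps. Our concern is the rates. Item (ii) parallels the result of Garber and Hazan [7] for a strongly convex feasible set, a property that $\mathcal D$ lacks when $n\ge2$.

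**Theorem 5.3.** *Algorithm 5.1 is well defined and $p^k\to p^*$. Put*

$$
b=\min\Big\{\beta_{\min},\frac{\delta(1-\rho)}{\lambda_{\max}}\Big\},\qquad \Delta_k=f(p^k)-f(p^*),\qquad W_0=\Delta_0+\frac{2\eta_0}{1-\tau}.
$$

*With $C$ depending only on $\rho$ and $\tau$, the following hold for $k\ge1$.*

*(i) $\Delta_k\le C\big(W_0+\|g\|^2/b\big)/k$.*

*(ii) $\frac12\|p^k-p^*\|_A^2\le\Delta_k\le C\big(W_0+\|g\|^2/(\lambda_{\min}b^2)\big)/k^2$.*

*(iii) If every element has $s_i^*\neq0$ or $\|p_i^*\|<g_i$, the convergence is R-linear.*

**Proof.** Fix $p\in\mathcal D$. Elements with $s_i=0$ do not move and contribute nothing to the sums below. For the others put

$$
v_i=-g_i\frac{s_i}{\|s_i\|},\qquad t_i=\min\Big\{1,\frac{\beta\|s_i\|}{g_i}\Big\},\qquad e_i=s_i^T(p_i-v_i)\ge0 .
$$

Then $p_i(\beta)=p_i+t_i(v_i-p_i)$, so $p(\beta)\in\mathcal D$. Let $P=-s^T(p(\beta)-p)=\sum_it_ie_i$. From $\|p_i\|\le g_i$ we get $\|v_i-p_i\|^2\le2g_ie_i/\|s_i\|$. Consequently

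$$
\|p(\beta)-p\|^2\le2\beta P,\qquad f(p(\beta))\le f(p)-(1-\beta\lambda_{\max})P .
$$

Step 2 therefore ends with $\beta\ge b$.

Next we bound $P$ from below. Let $\Delta=f(p)-f(p^*)$ and $y_i=\max\{s_i^T(p_i-p_i^*),0\}$. Then

$$
\Delta\le\sum_iy_i,\qquad y_i\le e_i,\qquad y_i\le\|s_i\|\,\|p_i-p_i^*\| .
$$

If $t_i=1$, then $y_i\le t_ie_i$. If $t_i<1$, then $y_i^2\le t_ie_i\,g_i\|p_i-p_i^*\|/b$. By the Cauchy–Schwarz inequality,

$$
\Delta\le P+\sqrt{P\Gamma/b},\qquad 
\Gamma=\sum_ig_i\|p_i-p_i^*\|\le\min\Big\{2\|g\|^2,\ \|g\|\sqrt{2\Delta/\lambda_{\min}}\Big\}.
$$

Hence $P\ge\min\{\Delta/2,\ b\Delta^2/(4\Gamma)\}$ whenever $p\ne p^*$.

Put $W_k=\Delta_k+2\eta_k/(1-\tau)$. The linesearch gives

$$
W_{k+1}\le W_k-\rho P_k-\eta_k.$$

At each iteration, either $\Delta_k\ge W_k/2$ or $\eta_k\ge(1-\tau)W_k/4$. Using $W_k\le W_0$, we obtain

$$
W_{k+1}\le W_k-c_1B^{-r}W_k^{1+r},\qquad c_1=c_1(\rho,\tau)>0,
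$$

for both pairs

$$
(r,B)=\Big(1,\ W_0+\frac{\|g\|^2}b\Big)\qquad\text{and}\qquad(r,B)=\Big(\frac12,\ W_0+\frac{\|g\|^2}{\lambda_{\min}b^2}\Big).
$$

Unless $W_{k+1}=0$, convexity of $W\mapsto W^{-r}$ gives $W_{k+1}^{-r}\ge W_k^{-r}+rc_1B^{-r}$. Summing proves (i), (ii) and convergence.

For (iii), let $p$ be close to $p^*$, and let constants depend on the problem. If $s_i^*\ne0$, then $t_i$ is bounded away from zero, so $y_i\le Ct_ie_i$. If $\|p_i^*\|<g_i$, then $\|s_i\|\le Ce_i$ and $\|s_i\|\le Ct_i$, so $y_i\le C\sqrt{t_ie_i}\,\|p_i-p_i^*\|$. Summing gives $\Delta\le CP+C\sqrt{P\Delta}$, and hence $\Delta\le CP$. Thus $W_k$ eventually decreases by a fixed factor at every iteration. $\square$

**Remark 5.4.** On a fixed contact area the absolute row sums of (2.1) are bounded independently of the mesh, and so is $\lambda_{\max}$. For bounded $c_i$, $g_i$ and $\eta_0/n$, item (i) therefore bounds $\Delta_k/n$ independently of the mesh and of $\min_ig_i$.

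The exponent in (ii) cannot be improved. Take $n=1$, $A=I$, $g_1=1$, $c=(-1,0)^T$ and $p^k=(1-z_k,0)^T$, with $z_0>0$ small. Then $z_{k+1}\ge z_k-\beta_{\max}z_k^2$, so $z_k\ge(z_0^{-1}+2\beta_{\max}k)^{-1}$, while $\Delta_k=z_k^2/2$.

## 6. Conclusions

Kalker's TANG algorithm admits no general termination theorem, even for the half-space coefficients and smooth data. In line contact under conditions (4.2), it cycles for almost every load below the sliding limit, with a force error bounded below independently of the mesh. Using the admissible root of the slip equations restores termination, and a safeguarded spectral residual method computes that root.

The cycling theorem concerns the order of tests in Algorithm 2.1 and the root (2.2). It does not cover variants that perform Steps 2 and 3 simultaneously, and its constants have not been optimized. We do not know whether TANG can cycle on Hertzian patches of moderate aspect ratio, such as those of wheel-rail contact. Algorithm 5.1 has not been tested numerically.

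## Appendix A. Proof of Lemma 2.1

Symmetry holds because $\mathcal A$ is even and the mesh is uniform. Let $N$ be the Hessian of $\|\mathbf x\|$. Then $\mathcal A=(1-\nu)N+\operatorname{adj}N$, where $\operatorname{adj}N=(\operatorname{tr}N)I-N$.

The kernel $N$ is a positive multiple of $\int_0^\infty N_\tau\,\tau^{1/2}d\tau$, where $N_\tau$ has Fourier transform $\boldsymbol\xi\boldsymbol\xi^Te^{-\tau\|\boldsymbol\xi\|^2}$. This integral converges absolutely in $L^1_{\rm loc}$. It therefore suffices to show that the symbol $B_\tau$ of the infinite collocation matrix of $N_\tau$ is positive semidefinite, with positive trace almost everywhere. Indeed, in that case

$$
(1-\nu)B_\tau+\operatorname{adj}B_\tau\succeq\tfrac12(\operatorname{tr}B_\tau)I.
$$

Define

$$
m_k(\omega,\tau)=2\sin\frac\omega2\,\sum_{j\in\mathbb Z}(-1)^j(\omega+2\pi j)^{k-1}e^{-\tau(\omega+2\pi j)^2},\qquad k=0,1,2 .
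$$

For elements of size $h_1\times h_2$, Poisson summation gives

$$
B_\tau=\begin{pmatrix}m_2^{(1)}m_0^{(2)}&m_1^{(1)}m_1^{(2)}\\[2pt] m_1^{(1)}m_1^{(2)}&m_0^{(1)}m_2^{(2)}\end{pmatrix},\qquad m_k^{(l)}=h_l^{-k}\,m_k(\omega_l,\tau/h_l^2).
$$

By parity, it remains to prove $m_0,m_2>0$ and $m_1^2\le m_0m_2$ for $0<\omega<\pi$.

Put $q=e^{-4\pi^2\tau}$. Jacobi's triple product gives $m_1=2\sin(\omega/2)\,e^{-\tau\omega^2}\Pi$, where

$$
\Pi=\prod_{j\ge1}(1-q^{2j})\big(1-q^{2j-1}e^{4\pi\tau\omega}\big)\big(1-q^{2j-1}e^{-4\pi\tau\omega}\big).
$$

Every factor is positive and increasing in $\tau$. For each $j$, the product of the last two factors is decreasing in $\omega$. Hence

$$
m_2=-\frac{\sin(\omega/2)}\tau\,\partial_\omega\big(e^{-\tau\omega^2}\Pi\big)\ge\omega m_1>0 .
$$

Since $\partial_\tau m_0=-m_2$ and $m_0\to0$ as $\tau\to\infty$, we also have

$$
m_0\ge\omega\int_\tau^\infty m_1(\omega,\tau')\,d\tau'\ge\frac{m_1}\omega .
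$$

Multiplying these two inequalities completes the proof. $\square$
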